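# Serial learning in convex overdamped machines dissipates of order $k_{\rm B}T$ per parameter per effective example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a physical learner pay once for its parameters, or again for each example? We study overdamped machines of constant mobility that are coupled to one example at a time, with any number of internal coordinates and any readout. Let $N$ be the number of unknown parameters and $D$ the Fisher information in the final state, counted in examples. Suppose that fresh examples with bounded score are presented for equal times, however long, and that $D$ is large compared with the squared score bound. We prove that a machine with convex energy dissipates at least $(2-o(1))ND\,k_{\rm B}T$. The constant is optimal. The same law holds for non-convex energies whose negative curvature is sufficiently weak on the time scale of one presentation. For convex energies and sub-Gaussian scores, a cost of order $ND\,k_{\rm B}T$ persists for arbitrary schedules and repeated passes, up to logarithms of the ratio of the total time to the time for which the result is held. In contrast, an explicit multistable machine learns $N$ means from arbitrarily many examples while dissipating only $O(N)\,k_{\rm B}T$. For serial learning, multistability can therefore remove a cost that no convex landscape avoids.

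&nbsp;

Landauer's principle attaches a cost to erasure [1], and reversible computation shows that arithmetic need not incur it [2]. Physical neural networks compute by relaxing on an energy landscape, so one may hope that they are reversible without special engineering. Tkachenko [3] embedded a feedforward network in a Hamiltonian and showed that its slow inference is indeed free. He attributed rate-independent costs of computation to multistable memory. He also argued that training leaves a residual cost of a few $k_{\rm B}T$ per parameter, paid once, whereas digital training pays at every presentation. That estimate rests on an order-of-magnitude criterion. A later revision of the preprint reports a simulated prefactor near $10^4$ for percent-level accuracy.

Existing bounds do not determine this residual cost. Bounds of second-law type charge for the information that ends up in the learner [4], and $N$ parameters known to the accuracy of $D$ examples carry only about $\frac N2\ln D$ nats [5]. Transport speed limits for learning and thermodynamic computing [6–8] vanish for long protocols. Landauer costs that grow with the data set have been computed for digital regression, under the convention that the inputs are irreversibly erased [9]. Kobayashi and Dechant [10] bound the Fisher information acquired by a diffusion model of stochastic gradient descent, in terms of the sensitivity of its drift and noise rather than its dissipation. Closest in form to our result are the relations between energy and precision for particular biochemical sensors [11,12].

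Here we determine the residual cost for a whole class of machines, with no assumption on the learning rule, the architecture or the absolute speed. For convex and weakly non-convex landscapes, under the conditions stated below, it is proportional to the number of parameters times the effective number of examples. This is the scaling of the digital count in Ref. [3]. We find the optimal constant, extend the scaling to repeated passes in the convex case, and show how negative curvature removes the cost.

The proofs combine the transport form of entropy production with three known tools: the coupling behind Harnack inequalities [13], the shift argument of privacy amplification by iteration [14,15], and the forward–backward martingale decomposition [16]. The main difficulty is that entropy production limits the motion of a probability distribution, and does not directly limit forces or trajectories. A slowly driven machine can exert very large data-dependent forces at almost no cost.

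## Results

### Serial machines and the information they retain

We measure energy in units of $k_{\rm B}T$. The state $X_t\in\mathbb R^m$ includes all parameters, neurons and auxiliary coordinates, and obeys

$$
dX_t=-\nabla U_t(X_t;Z)\,dt+\sqrt2\,dB_t,\qquad 0\le t\le t_f. \tag{1}
$$

Any constant mobility matrix can be brought to this form by a linear change of coordinates, which preserves convexity. The data $Z=(Z_1,\dots,Z_n)$ are independent and identically distributed, and independent of $X_0$.

The machine is *serial*: a fixed schedule divides the run into finitely many intervals, and in each of them $U_t$ depends on at most one example. The dependence on time and on that example is arbitrary. In particular, an example may be switched on and off quasi-statically.

We describe non-convexity by a rate $K\ge0$ such that

$$
\nabla^2U_t\succeq-K I .
$$

No perturbation of the state can then grow faster than $e^{Kt}$. A *convex* machine has $K=0$.

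For regularity, we assume that for each data set $U_t$ is smooth in $x$ and piecewise continuous in $t$ together with its spatial derivatives, those of order two and higher being bounded. The initial state has finite entropy and second moment. Neither these bounds nor the dimension $m$ enters any result.

Let $\rho_t^Z$ be the density of $X_t$ given the data, and let $v_t^Z=-\nabla U_t-\nabla\ln\rho_t^Z$ be its current velocity. The dissipated work is the entropy production [17],

$$
\Sigma=\int_0^{t_f}\dot\Sigma_t\,dt,\qquad \dot\Sigma_t=\mathbb E\,|v_t^Z(X_t)|^2 , \tag{2}
$$

which we may assume finite. The mean work is $\Sigma$ plus the change of the free energy $\mathbb E[U_t+\ln\rho^Z_t]$. If the machine starts in equilibrium and its potential returns to its initial form, the mean work is at least $\Sigma$.

The examples are drawn from a family $p_\theta$, $\theta\in\mathbb R^N$, differentiable in quadratic mean. The machine is the same for every $\theta$, and all expectations are taken at the true value. Let $s=\nabla_\theta\ln p_\theta$ be the score. We choose coordinates for $\theta$ in which

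$$
\mathbb E\,ss^{\mathsf T}\preceq I,
$$

with equality for a normalized nonsingular model. Put $S=\sum_k s(Z_k)$ and $X_f=X_{t_f}$. The trace of the Fisher information of the final state defines the *effective number of examples*,

$$
D=\frac1N\,\mathbb E\,\big|\mathbb E[S\mid X_f]\big|^2\le n. \tag{3}
$$

By the Cramér–Rao inequality, every locally unbiased readout of $X_f$ has mean squared error at least $N/D$. The van Trees inequality gives the corresponding statement for biased readouts, averaged over a prior [18]. We do not charge for the readout.

Throughout, $c$ and $C$ denote positive universal constants.

### The cost of a stream of examples

**Theorem 1.** *Let each of the $n$ examples be presented once, in consecutive slots of the same length $\tau$, with $t_f=n\tau$. Suppose that $K\tau\le1$ and that $|s|^2\le b$, where $b\ge1$. Then*

$$
ND\le C(1+bK\tau)\,\Sigma+CNb. \tag{4}
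$$

*If moreover $\varepsilon=bK\tau+b/D\le c$, then*

$$
\frac Dn+\frac{2ND}{\Sigma}\le1+C\varepsilon^{1/10}. \tag{5}
$$

For a convex machine the presentation time disappears from both inequalities. They hold however slowly the machine is run.

Restoring units, Eq. (5) gives the following bound on the mean squared error $\mathcal E$ of any locally unbiased readout, as $\varepsilon\to0$:

$$
\mathcal E\ \ge\ (1-o(1))\left(\frac Nn+\frac{2N^2k_{\rm B}T}{\Sigma}\right). \tag{6}
$$

The first term is the usual statistical error. The second is a thermal error, and only more dissipation can reduce it.

The mechanism can be seen in a simple estimate. A convex landscape cannot protect a stored value from diffusion without also pulling it towards a value that does not depend on what was stored. During one slot, diffusion blurs the state by about $\sqrt\tau$. An example registers above this blur if it moves the state by about $\sqrt\tau$ in each of $N$ directions. The friction on that motion costs $N(\sqrt\tau)^2/\tau=N$, whatever $\tau$ is. The theorem shows that hidden coordinates and nonlinear couplings cannot improve on this.

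### Repeated passes and arbitrary schedules

Repeated access to the data might let a machine undo intermediate records, as a reversible computer does. For convex machines this gains at most a logarithm.

**Theorem 2.** *Consider a convex serial machine with any schedule, including unequal presentation times and any number of passes. Fix $0<h<t_f$, and let $M$ be the number of distinct examples presented during the last $h$ units of time. Put*

$$
L=\ln(t_f/h),\qquad M'=M+1+\log_2(t_f/h).
$$

*There is a set $E$ of at most $M'$ indices such that*

$$
\sum_{k\notin E}\sqrt{I(X_f;Z_k\mid Z_{-k})}\ \le\ \sqrt{L\Sigma/2}, \tag{7}
$$

*where $I$ is mutual information and $Z_{-k}$ denotes the other examples. If the score is sub-Gaussian, in the sense that $\mathbb E\,e^{\xi\cdot s}\le e^{\nu^2|\xi|^2/2}$ for all $\xi\in\mathbb R^N$, then*

$$
\Sigma\ \ge\ \frac{N}{\nu^2L}\left(\sqrt D-\sqrt{M'}\right)_+^2. \tag{8}
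$$

If the machine holds its result without data for a time $h$, then $M=0$. Stretching the whole protocol leaves the bound unchanged. Gaussian means and independent signs both have $\nu=1$, and here $D$ need not exceed $N$.

Equation (7) uses no statistical model, and it has two further consequences.

*Memorization has a quadratic cost.* Suppose the $Z_k$ are fair bits, each of which can be guessed from $X_f$ with probability at least $3/4$. By Fano's inequality every mutual information in Eq. (7) exceeds $1/8$, so

$$
\Sigma\ge\frac{(n-M')_+^2}{4L}.
$$

*Dissipation limits overfitting.* Take any loss with values in $[0,1]$. Applying Pinsker's inequality to each example, as in Ref. [19], gives

$$
\big|\mathbb E[\text{test loss}-\text{training loss}]\big|\le\frac{\sqrt{L\Sigma}}{2n}+\frac{M'}n .
$$

Stability bounds of order $1/n$ are known for Langevin training, in terms of gradient bounds and training time [20]. Here their place is taken by the entropy production.

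### Machines that reach the bounds, and one that escapes

Let $p_0$ be a symmetric distribution on $\{-1,0,1\}^N$ with covariance $\lambda I$. The task is to learn the mean in the family $p_\theta(z)\propto p_0(z)e^{\theta\cdot z/\sqrt\lambda}$, evaluated at $\theta=0$. Its score is $s=z/\sqrt\lambda$.

In the *dense* task an example consists of $N$ independent signs, so $\lambda=1$. In the *sparse* task one uniformly chosen coordinate carries a sign, so $\lambda=1/N$. Both have $b=N$.

**Theorem 3.** *For these tasks and the schedule of Theorem 1, with any $n$ and $\tau$, the following machines exist.*

*(a) For all $Q,\eta>0$, a convex machine with*

$$
\Sigma=Q+\frac N2\ln\Big(1+\frac1\eta\Big),\qquad \frac1D\le\frac1n+\frac{2(1+\eta)N}{Q}.
$$

*(b) For every $K>0$, a machine with $\nabla^2U_t\succeq-KI$ and*

$$
\Sigma\le CN+\frac{C\lambda Nn}{K\tau}\max\{1,\ln(Kn\tau)\},\qquad \frac1D\le\frac1n+\frac{C}{\lambda n^2}.
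$$

Part (a), with $\eta$ the reciprocal of the target value of $D$, matches Eq. (5). Let $D/N\to\infty$ with $D/n$ bounded away from one. For both tasks, the least dissipation with which a convex machine retains $D$ effective examples under this schedule is

$$
\Sigma_{\min}=(2+o(1))\,\frac{ND}{1-D/n}\;k_{\rm B}T. \tag{9}
$$

Part (b) shows that the factor $bK\tau$ in Eq. (4) cannot be removed. For the sparse task with $D\ge CN$ and $1/N\le K\tau\le1$, that equation gives $\Sigma\ge cD/(K\tau)$. The machine of part (b), with $n$ of order $D$, achieves this up to a logarithm.

As $K\to\infty$, the same machine solves the dense task with $D\ge n-C$ and $\Sigma\le CN$. Each of its coordinates sits in a well of a periodic potential, and each example slides the potential by one period.

## Discussion

The table collects the results.

| Landscape | Schedule and conditions | Least $\Sigma/k_{\rm B}T$ |
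|---|---|---|
| Convex, or $NK\tau\to0$ | One pass, equal slots; dense or sparse task; $D/N\to\infty$; $D/n$ bounded away from 1 | $(2+o(1))ND/(1-D/n)$ |
| $1/N\le K\tau\le1$ | One pass, equal slots; sparse task; $D\ge CN$; $n$ of order $D$ | $D/(K\tau)$, up to a logarithm |
| Convex | Any schedule; sub-Gaussian score; $D\ge4M'$ | At least $ND/(4\nu^2L)$ |
| Unrestricted curvature | One pass; dense task; $D\ge n-C$ | At most $CN$ |

They confirm the qualitative claim of Ref. [3] that learning has a cost which survives the quasi-static limit. They also change its size. In the regime of Eq. (5), the prefactor multiplying $Nk_{\rm B}T$ is at least about $2D$. Equation (6) makes the cost inversely proportional to the error, which is the form of the empirical fit reported there. The digital benchmark of that work is $96\ln2\approx67$ units of $k_{\rm B}T$ per parameter per presentation. A statistically efficient learner covered by Eq. (5) can improve on that benchmark by only a constant factor.

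The role of multistability is also reversed. Evaluating a network requires no memory of earlier inputs, and a monostable machine can do it reversibly. Learning requires each example to be combined with a record of the earlier ones. Barriers protect that record while the update is made slowly, and a convex landscape has none.

The convex class includes harmonic circuits and the training of a linear output layer on fixed features. For a deep network, Theorem 1 applies to the parameter dynamics in the clamped free energy of Ref. [3], provided its Hessian is bounded below and the examples are presented one at a time. The product $K\tau$ is then the learning rate times the magnitude of the strongest negative curvature. Rectifier kinks must be smoothed for $K$ to be finite. Interpolation between two examples, as used in the simulations of that work, is not covered.

The theorems also do not cover inertia, switchable mobilities or external measurement and feedback. A landscape with a single minimum need not be convex, and for such landscapes we claim only what Theorem 1 gives. Parallel hardware helps: for fixed batches of $B$ examples presented simultaneously, Eq. (8) holds with $D/B$ in place of $D$ and with $M$ counting batches. The constructions of Theorem 3 count dissipation during training, without preparation or reset. We do not know whether the logarithm in Theorem 2 can be improved, or whether $bK\tau$ can be replaced by $\nu^2K\tau$ for sub-Gaussian tasks.

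## Methods

We write $\mathcal W_2$ for the Wasserstein distance, ${\rm KL}$ for relative entropy, and $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix. The variance of a vector is the trace of its covariance.

### Transport and coupling estimates

The Fokker–Planck equation is the continuity equation $\partial_t\rho+\nabla\cdot(\rho v)=0$. Consequently [21],

$$
\mathcal W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\|v_u\|_{L^2(\rho_u)}\,du . \tag{10}
$$

The following estimates are standard [13–15]. We include the proof because our potentials depend on time.

**Lemma 1.** *Fix the data, and let $P$ be the transition kernel of Eq. (1) over an interval of length $u$.*

*(a) For $f\in C^1$ with bounded gradient, $|\nabla Pf|\le e^{Ku}P|\nabla f|$.*

*(b) For bounded $f\ge0$,*
$$
(Pf(x))^2\le P(f^2)(y)\,\exp\!\big(e^{2Ku}|x-y|^2/2u\big).
$$

*(c) Let $K=0$, $\mathcal W_2(\alpha,\beta)\le d$ and $0\le d'\le d$. There is a law $\beta'$ with $\mathcal W_2(\alpha P,\beta')\le d-d'$ such that, for every law $\pi$,*
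$$
{\rm KL}(\beta'\,\|\,\pi P)\le{\rm KL}(\beta\,\|\,\pi)+\frac{d'^2}{4u}.
$$

*Proof.* Drive two copies $X,Y$ with the same noise. Until they meet, give $Y$ an additional drift of magnitude $\ell_t$ directed towards $X$. Before they meet,

$$
\frac{d}{dt}|X_t-Y_t|\le K|X_t-Y_t|-\ell_t .
$$

Taking $\ell_t=0$ gives (a).

Taking $\ell_t=e^{Kt}|x-y|/u$ makes copies started at $x$ and $y$ meet by time $u$. The Girsanov density that removes the added drift has second moment at most $\exp(\frac12\int\ell_t^2dt)$. Cauchy–Schwarz gives (b), the bound being symmetric in $x$ and $y$.

For (c), we may assume $d>0$. Start from an optimal coupling of $\alpha$ and $\beta$, take $\ell_t=d'|X_0-Y_0|/(ud)$, and let $\beta'$ be the law of $Y_u$. The distance shrinks at least by the factor $1-d'/d$. By Girsanov's theorem and data processing, the relative entropy increases by at most $\frac14\mathbb E\int\ell_t^2dt\le d'^2/4u$. ∎

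### Separating current from noise

Consider Eq. (1) on $[0,\tau]$ with fixed data, laws $\rho_t$, velocity $v_t$ and finite $\sigma=\int_0^\tau\mathbb E|v_t(X_t)|^2dt$.

The forward drift is $v+\nabla\ln\rho$. The reversed process $\hat X_t=X_{\tau-t}$ is a diffusion with drift $-v+\nabla\ln\rho$, evaluated at time $\tau-t$, driven by a Brownian motion $\hat B$ in its own filtration [22]. The required integrability holds because $\sigma<\infty$ and $\nabla U$ has linear growth.

Subtracting the two Itô formulas gives the Lyons–Zheng decomposition [16] with a current term:

$$
f(X_t)-f(X_0)=\int_0^t\nabla f(X_u)\,v_u(X_u)\,du+\frac1{\sqrt2}\left[\int_0^t\nabla f(X_u)\,dB_u-\int_{\tau-t}^\tau\nabla f(\hat X_u)\,d\hat B_u\right]. \tag{11}
$$

By mollification, this holds for all $C^1$ functions with bounded gradient.

We will control $\nabla f$ only near points that are typical for a reference law $\bar\rho$. The next lemma shows that trajectories rarely leave that region when the dissipation is small.

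**Lemma 2.** *Let $\delta^2\ge\tau$ and $p>0$ satisfy*

$$
\tau\sigma\le p\delta^2,\qquad \mathcal W_2^2(\rho_t,\bar\rho)\le p\delta^2\quad(0\le t\le\tau).
$$

*Let $f$ be a scalar or vector $C^1$ function with bounded gradient. Suppose that $\|\nabla f(x)\|^2\le w(y)$ whenever $|x-y|\le3\delta$, and put $\bar w=\int w\,d\bar\rho<\infty$. For every $0<\kappa\le1$ there are an event $\mathcal G$ and random variables $\Psi,\Xi$, determined by the trajectory, such that*

$$
f(X_\tau)-f(X_0)=\Psi+\Xi\ \text{ on }\mathcal G,\qquad \mathbb P(\mathcal G^c)\le Cp/\kappa,
$$

$$
\mathbb E|\Psi|\le\sqrt{(1+\kappa)\sigma\tau\bar w},\qquad \mathbb E|\Psi|^2\le\kappa\delta^2\bar w,\qquad \mathbb E\,\Xi=0,\qquad\mathbb E|\Xi|^2\le4\tau\bar w .
$$

*Proof.* If $p\ge\kappa$, take $\mathcal G$ empty and $\Psi=\Xi=0$. Otherwise set

$$
\Lambda=\kappa\bar w/p,\qquad\Omega=\{w\le\Lambda\},\qquad\omega=\nabla f\;\mathbf 1\{\|\nabla f\|^2\le\Lambda\}.
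$$

Markov's inequality gives $\bar\rho(\Omega^c)\le p/\kappa$. Couple $\rho_t$ and $\bar\rho$ optimally. The two points are more than $\delta$ apart with probability at most $p$. Hence, for every $t$,

$$
\mathbb E\|\omega(X_t)\|^2\le\bar w+\Lambda p=(1+\kappa)\bar w,\qquad
\mathbb P\big({\rm dist}(X_t,\Omega)>\delta\big)\le p':=2p/\kappa. \tag{12}
$$

Let $\Psi$ and $\Xi$ be the current term and the stochastic term of Eq. (11) at $t=\tau$, with $\omega$ in place of $\nabla f$. Cauchy–Schwarz and Eq. (12) give the bound on $\mathbb E|\Psi|$. The bound $\|\omega\|^2\le\Lambda$ gives $\mathbb E|\Psi|^2\le\Lambda\tau\sigma\le\kappa\delta^2\bar w$. Both stochastic integrals have mean zero, and the Itô isometry gives $\mathbb E|\Xi|^2\le2\tau(1+\kappa)\bar w$.

Let $\mathcal G$ be the event that ${\rm dist}(X_t,\Omega)<3\delta$ for all $t$. On $\mathcal G$ we have $\omega=\nabla f$ along the whole path. Locality of stochastic integrals then gives the asserted identity.

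It remains to bound $\mathbb P(\mathcal G^c)$. By mollifying a function of the distance to $\Omega$, choose a smooth $\chi:\mathbb R^m\to[0,1]$ with $|\nabla\chi|\le1/\delta$ that vanishes at distance at most $\delta$ and equals one at distance at least $3\delta$. Apply Eq. (11) to $\chi$. Equation (12) gives three bounds:

- The initial value satisfies $\mathbb P(\chi(X_0)>0)\le p'$.
- The supremum of the absolute current term has mean at most $\delta^{-1}\sqrt{\tau p'\sigma}\le p'$.
- By Doob's inequality, the supremum of the absolute stochastic term has second moment at most $C\tau p'/\delta^2\le Cp'$.

On $\mathcal G^c$ the function $\chi(X_t)$ reaches one. So either $\chi(X_0)>0$ or one of the two suprema is at least $1/2$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le Cp'$. ∎

### Proof of Theorem 1

**Step 1: a variance budget.** By Eq. (3), $\sqrt{ND}$ is the supremum of

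$$
A=\mathbb E[S\cdot\varphi(X_f)]
$$

over smooth compactly supported $\varphi:\mathbb R^m\to\mathbb R^N$ with ${\rm Var}\,\varphi(X_f)\le1$. Fix such a $\varphi$, and define

$$
\varphi_t^Z(x)=\mathbb E[\varphi(X_f)\mid X_t=x,Z],\qquad e(t)=\mathbb E\|\nabla\varphi^Z_t(X_t)\|^2,\qquad V=2\int_0^{t_f}e(t)\,dt .
$$

Itô's formula identifies $V$ with $\mathbb E\,{\rm Var}(\varphi(X_f)\mid Z,X_0)$. Cauchy–Schwarz gives $A^2\le nN\,{\rm Var}\,\mathbb E[\varphi(X_f)\mid Z]$. The law of total variance therefore yields

$$
V+\frac{A^2}{nN}\le1. \tag{13}
$$

Let $g_k(x)=\mathbb E[\varphi(X_f)\mid X_{k\tau}=x]$, averaged over the future examples. The examples are fresh, so $g_k(X_{k\tau})$ is a martingale. Its increments have variances $V_k$ with $\sum_kV_k\le1$. Moreover,

$$
A=\sum_kA_k,\qquad A_k=\mathbb E[s(Z_k)\cdot g_k(X_{k\tau})].
$$

**Step 2: gradient bounds.** Choose $\delta$ and $h$ with $\tau\le\delta^2\le h$ and $Kh\le1$. Call $k$ *early* if $k\tau+h+\tau\le t_f$. At most $3h/\tau$ indices are not early. Their scores are orthogonal, so together they contribute at most $\sqrt{3Nh/\tau}$ to $A$.

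For early $k$, define the $N\times N$ matrix

$$
\Gamma_k(y)=\mathbb E\big[(\nabla\varphi^Z_{k\tau+h})(\nabla\varphi^Z_{k\tau+h})^{\mathsf T}(X_{k\tau+h})\ \big|\ X_{k\tau}=y\big].
$$

Apply Lemma 1(a) and then Lemma 1(b) on $[k\tau,k\tau+h]$, and average over the future examples. For every $\xi\in\mathbb R^N$ and $|x-y|\le3\delta$, this gives

$$
|\nabla(\xi\cdot g_k)(x)|^2\le\gamma\,\xi^{\mathsf T}\Gamma_k(y)\,\xi,\qquad
\gamma=\exp\Big(2Kh+\frac{9e^{2Kh}\delta^2}{2h}\Big)\le C. \tag{14}
$$

Put $G_k=\tau\,\mathbb E\,{\rm tr}\,\Gamma_k(X_{k\tau})=\tau\,e(k\tau+h)$. Lemma 1(a) also gives $e(t)\le e^{2K(t'-t)}e(t')$ for $t\le t'$. Integrating over the disjoint intervals $[k\tau+h,\,k\tau+h+\tau]$, we obtain

$$
\sum_{k\ {\rm early}}G_k\le e^{2K\tau}V/2. \tag{15}
$$

**Step 3: one presentation.** Fix an early $k$. Shift its slot to $[0,\tau]$, and write $g=g_k$ and $s=s(Z_k)$.

Condition only on $Z_k=z$. Let $\rho_t^z$ be the resulting law and $\sigma(z)$ its entropy production in the slot. The initial law $\rho_0$ does not depend on $z$. The probability current is linear in the density, so the velocity of $\rho^z_t$ is $\mathbb E[v_t^Z(X_t)\mid X_t,Z_k=z]$. With $\sigma_k=\mathbb E\,\sigma(Z_k)$, Jensen's inequality gives

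$$
\sum_k\sigma_k\le\Sigma .
$$

If $\sigma_k=0$, then $\rho_\tau^z=\rho_0$ almost surely and $A_k=0$. Assume $\sigma_k>0$.

Let $\bar\rho$ be the unconditional law at the end of the slot. Equation (10) and convexity of $\mathcal W_2^2$ under mixtures give

$$
\mathcal W_2^2(\rho_t^z,\rho_0)\le\tau\sigma(z),\qquad\mathcal W_2^2(\rho_0,\bar\rho)\le\tau\sigma_k .
$$

The transport hypotheses of Lemma 2 therefore hold with $p(z)=2\tau(\sigma(z)+\sigma_k)/\delta^2$, whose mean is $4\tau\sigma_k/\delta^2$.

Let $X'$ be a second trajectory from the same point $X_0$, driven by an independent example and independent noise. Then $Z_k$ is independent of $X'$ and its example, and

$$
\mathbb E|g(X_\tau)-g(X'_\tau)|^2=2V_k .
$$

Fix $0<\eta\le1$. Using Eq. (14), apply Lemma 2 to each trajectory conditionally on its example, and then average.

For $X$, take $f=s\cdot g$, $w=\gamma\,s^{\mathsf T}\Gamma_ks$ and $\kappa=\eta$. Since $\mathbb E\,ss^{\mathsf T}\preceq I$, the mean of $\tau\bar w$ is at most $\gamma G_k$. We obtain $\mathcal G,\Psi,\Xi$ with $\mathbb E\,\Xi=0$ and

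$$
\mathbb P(\mathcal G^c)\le\frac{C\tau\sigma_k}{\eta\delta^2},\qquad\mathbb E|\Psi|\le\sqrt{(1+\eta)\gamma\sigma_kG_k},\qquad\mathbb E\,\Xi^2\le4\gamma G_k.
$$

For $X'$, take $f=g$, $w=\gamma\,{\rm tr}\,\Gamma_k$ and $\kappa=\eta^2$. We obtain $\mathcal G',\Psi',\Xi'$, jointly independent of $Z_k$, with

$$
\mathbb P(\mathcal G'^c)\le\frac{C\tau\sigma_k}{\eta^2\delta^2},\qquad\mathbb E|\Psi'|^2\le\frac{\eta^2\delta^2\gamma G_k}\tau,\qquad\mathbb E|\Xi'|^2\le4\gamma G_k .
$$

Define $R=g(X_0)$ on $\mathcal G'$ and $R=g(X'_\tau)$ elsewhere. This vector is independent of $Z_k$, so $A_k=\mathbb E[s\cdot(g(X_\tau)-R)]$. With $\mathcal B=(\mathcal G\cap\mathcal G')^c$, we have

$$
s\cdot(g(X_\tau)-R)=\mathbf 1_{\mathcal B^c}(\Psi+\Xi)+\mathbf 1_{\mathcal B}\,s\cdot\big(g(X_\tau)-g(X'_\tau)\big)+\mathbf 1_{\mathcal G'\setminus\mathcal G}\,s\cdot(\Psi'+\Xi').
$$

This identity can be checked separately on $\mathcal G\cap\mathcal G'$, on $\mathcal G'\setminus\mathcal G$ and on $\mathcal G'^c$.

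We bound the expectation of each term. The term containing $\Psi$ is at most $\mathbb E|\Psi|$. Since $\Xi$ has mean zero,

$$
\mathbb E[\mathbf 1_{\mathcal B^c}\Xi]=-\mathbb E[\mathbf 1_{\mathcal B}\Xi]\le\sqrt{4\gamma G_k\,\mathbb P(\mathcal B)} .
$$

The middle term is at most $\sqrt{2bV_k\,\mathbb P(\mathcal B)}$. For the last term, independence gives $\mathbb E(s\cdot(\Psi'+\Xi'))^2\le\mathbb E|\Psi'+\Xi'|^2$. That term is therefore at most

$$
\sqrt{\mathbb P(\mathcal G^c)\,\mathbb E|\Psi'+\Xi'|^2}\le C\sqrt{\eta\gamma\sigma_kG_k}+C\sqrt{\frac{\gamma\tau\sigma_kG_k}{\eta\delta^2}} .
$$

Adding these bounds and using $\gamma\le C$,

$$
A_k\le(1+C\sqrt\eta)\sqrt{\gamma\sigma_kG_k}+\frac C\eta\sqrt{\frac{\tau\sigma_k}{\delta^2}}\Big(\sqrt{G_k}+\sqrt{bV_k}\Big).
$$

**Step 4: summation.** Sum over $k$, using Cauchy–Schwarz, Eq. (15), $V\le1$ and $b\ge1$. The result is

$$
A\le(1+C\sqrt\eta)\,e^{K\tau}\sqrt{\frac{\gamma\Sigma V}2}+\frac C\eta\sqrt{\frac{b\tau\Sigma}{\delta^2}}+\sqrt{\frac{3Nh}\tau}. \tag{16}
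$$

For Eq. (4), take $\eta=1$ and $\delta^2=h=\min\{b\tau,1/K\}$. This is at least $\tau$, and $b\tau/\delta^2=\max\{1,bK\tau\}$. Take the supremum over $\varphi$ and square.

For Eq. (5), take

$$
\eta=\varepsilon^{1/5},\qquad\delta^2=b\tau/\eta^3,\qquad h=b\tau/\eta^4 .
$$

Then $Kh\le\eta$ and $\delta^2/h=\eta$, so $\gamma\le1+C\eta$. Also $h/\tau\le\eta D$. Equation (16) becomes

$$
A-\sqrt{3\eta ND}\le\sqrt{\Sigma/2}\,\big(\sqrt V+C\sqrt\eta\big).
$$

Insert Eq. (13) and let $A\to\sqrt{ND}$. For small $\varepsilon$,

$$
\frac{2ND}\Sigma\big(1-\sqrt{3\eta}\big)^2\le1-\frac Dn+C\sqrt\eta ,
$$

which implies Eq. (5). ∎

### Proof of Theorem 2

Let $T_k$ be the set of times at which example $k$ is presented. For $t\in T_k$, let $r_k(t)$ be the length of $[t,t_f]\setminus T_k$. Write $I_k=I(X_f;Z_k\mid Z_{-k})$.

**Step 1: the influence of one example.** We claim that, whenever $r_k>0$ on $T_k$,

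$$
\sqrt{I_k}\le\frac12\int_{T_k}\sqrt{\frac{\dot\Sigma_t}{r_k(t)}}\;dt. \tag{17}
$$

Fix the data. Let $\pi_t$ be the law obtained by freezing the state during $T_k$ and following Eq. (1) at all other times. It does not depend on $Z_k$.

On the $j$th interval of $T_k$, let $d_j$ be the integral of $\|v_t^Z\|_{L^2(\rho_t^Z)}$, and let $r_j$ be the constant value of $r_k$. We carry along an auxiliary law $\beta$, initially $\rho_0$, and an upper bound on $\mathcal W_2(\rho^Z_t,\beta)$, initially zero.

During the $j$th interval, freeze $\beta$. By Eq. (10), the distance bound increases by $d_j$, while ${\rm KL}(\beta\|\pi)$ is unchanged. On the following gap, of length $u$, the laws $\rho^Z$ and $\pi$ evolve by the same convex kernel. Apply Lemma 1(c) with $d'=u\sum_{i\le j}d_i/r_i$.

In this way each $d_i$ is removed at a constant rate over the remaining gaps, whose total length is $r_i$. The distance bound stays nonnegative and vanishes at $t_f$, where consequently $\beta=\rho^Z_{t_f}$. Adding the entropy increments and using Minkowski's inequality,

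$$
{\rm KL}(\rho^Z_{t_f}\,\|\,\pi_{t_f})\le\frac14\int_{[0,t_f]\setminus T_k}\Big(\sum_{i\text{ before }t}\frac{d_i}{r_i}\Big)^2dt\le\frac14\Big(\sum_i\frac{d_i}{\sqrt{r_i}}\Big)^2 .
$$

Since $\pi_{t_f}$ depends only on $Z_{-k}$, the mean of the left side is at least $I_k$. Minkowski's inequality with respect to the data now proves Eq. (17).

**Step 2: exceptional examples.** Put in $E$ the $M$ examples presented during the final time $h$. Add every other example for which $r_k(t)<(t_f-t)/2$ at some $t\in T_k$.

Suppose $J\ge1$ examples are added. Choose one such time for each, and order the values of $t_f-t$ as $u_1\ge\dots\ge u_J$. Because $r_k\ge h$, we have $u_J>2h$.

The $j$th of these examples occupies more than half of the final time $u_j$, and different examples occupy disjoint times. Hence $y_i=\sum_{j\ge i}u_j$ satisfies $y_i<2u_i$, and so $y_{i+1}<y_i/2$. It follows that

$$
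2h<y_J<2^{2-J}t_f .
$$

Thus $J<1+\log_2(t_f/h)$, and $|E|\le M'$.

For $k\notin E$, the sets $T_k$ are disjoint subsets of $[0,t_f-h]$ on which $r_k(t)\ge(t_f-t)/2$. Equation (17) and Cauchy–Schwarz give

$$
\sum_{k\notin E}\sqrt{I_k}\le\frac12\int_0^{t_f-h}\sqrt{\frac{2\dot\Sigma_t}{t_f-t}}\;dt\le\sqrt{L\Sigma/2}.
$$

This is Eq. (7).

**Step 3: Fisher information.** We use the comparison of Fisher and mutual information of Barnes and Özgür [23]. For any law $q$ of one example, the variational formula for relative entropy gives

$$
\xi\cdot\mathbb E_qs\le{\rm KL}(q\|p_\theta)+\nu^2|\xi|^2/2 .
$$

Optimizing over $\xi$ yields $|\mathbb E_qs|^2\le2\nu^2{\rm KL}(q\|p_\theta)$. Take $q$ to be the law of $Z_k$ given $X_f$ and average. Since the examples are independent,

$$
\mathbb E\big|\mathbb E[s(Z_k)\mid X_f]\big|^2\le2\nu^2I(X_f;Z_k)\le2\nu^2I_k .
$$

The sum of the scores in $E$ has second moment at most $NM'$. The triangle inequality in $L^2$ therefore gives

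$$
\sqrt{ND}\le\nu\sqrt{L\Sigma}+\sqrt{NM'},
$$

which is Eq. (8). ∎

### Proof of Theorem 3

Let $\Phi$ be a smooth function of period $a$. During slot $k$, with $u=t/\tau-(k-1)$, set

$$
U_t(x)=\sum_{i=1}^N\Big[\Phi(x_i-auZ_{k,i})-\frac a\tau Z_{k,i}\,x_i\Big].
$$

The linear term compensates for the drag on the moving potential, as in shortcuts to isothermality [24].

Put $\zeta_t=a(\sum_{j<k}Z_j+uZ_k)$ and $Y_t=X_t-\zeta_t$. The examples have integer entries, so periodicity gives

$$
dY_i=-\Phi'(Y_i)\,dt+\sqrt2\,dB_i .
$$

Thus $Y$ is independent of the data. The current velocity of $X$ is that of $Y$ plus $\dot\zeta_t$, which has mean zero. Writing $\Sigma_Y$ for the entropy production of $Y$, we get

$$
\Sigma=\frac{na^2\lambda N}\tau+\Sigma_Y. \tag{18}
$$

Next, $X_f=Y_f+a\sum_kZ_k$. Hence $\mathbb E[S\cdot X_f]=anN\sqrt\lambda$ and $\mathbb E|X_f|^2=a^2nN\lambda+\mathbb E|Y_f|^2$. Cauchy–Schwarz and Eq. (3) give

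$$
\frac1D\le\frac1n+\frac{\mathbb E|Y_f|^2}{a^2n^2N\lambda}. \tag{19}
$$

**(a)** Take $\Phi=0$, let $Y_0$ be a centred Gaussian with covariance $2\eta t_fI$, and choose $a$ so that the first term of Eq. (18) equals $Q$. Then

$$
\Sigma_Y=\frac N2\ln\Big(1+\frac1\eta\Big),\qquad\mathbb E|Y_f|^2=2(1+\eta)Nn\tau .
$$

Equations (18) and (19) give the claim.

**(b)** Take

$$
H=\max\{1,\ln(Kt_f)\},\qquad a^2=4\pi^2H/K,\qquad\Phi(y)=H\big(1-\cos(2\pi y/a)\big).
$$

Then $\Phi''\ge-K$. Start the coordinates independently, with density proportional to $e^{-\Phi}$ on $[-a/2,a/2]$. Each $Y_i$ is then stationary modulo $a$.

Let $\langle\cdot\rangle$ denote the uniform average over a period. Define $\psi$ by $\psi(0)=0$ and $\psi'=e^\Phi/\langle e^\Phi\rangle$. Then $|\psi(y)-y|\le a$, and $\psi(Y_i)$ is a martingale. As in the Lifson–Jackson formula [25], its increment over the run has variance

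$$
\frac{2t_f}{\langle e^\Phi\rangle\langle e^{-\Phi}\rangle}\le18\,t_f\,e^{-H}\le\frac{18}K\le a^2 .
$$

The first inequality holds because the cosine is at least $1/2$ on one third of a period, and at most $-1/2$ on another third. It follows that $\mathbb E\,Y_{f,i}^2\le Ca^2$.

The potential of $Y$ is static and its mean energy is constant, so $\Sigma_Y$ equals the increase of its entropy. The law of $Y_i$ modulo $a$ does not change. The increase per coordinate is therefore at most the entropy of the index of the occupied well. That index is an integer with second moment at most $C$, so its entropy is at most $C$.

Thus $\Sigma_Y\le CN$ and $\mathbb E|Y_f|^2\le CNa^2$. Substituting in Eqs. (18) and (19) proves the claim. ∎
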